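# LEARNING THE WRONG MODEL VERSUS KNOWING THE RIGHT ONE: A SPECTRAL THRESHOLD UNDER GAP-ETH FOR COUPLED TWO-COMPONENT GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study prediction in coupled Gaussian mixtures with two components, whose $N$ labels follow an Ising model with coupling matrix $J$. We fit a deliberately wrong model by convex optimization. Suppose that the parameters are bounded in norm, and that all but $o(N)$ eigenvalues of $J$ lie in an interval of fixed length below one. Then, at every fixed positive signal-to-noise ratio (SNR), $O(N)$ training samples bring the error per node within any fixed tolerance of the Bayes optimum. The method runs in polynomial time and has a Lipschitz constant independent of $N$. It covers models whose cumulant generating function is NP-hard to approximate.

Under the randomized gap exponential time hypothesis (Gap-ETH), length one is the point at which training data can become more useful than the true parameters. For every length above one, there are bounded-degree models on which our method remains nearly optimal, while at a small constant SNR every subexponential-time algorithm given only the true parameters and the observation loses a constant per node. At strong coupling, for components of equal variance, we prove the same separation for tree-reweighted estimation and prediction in the large-sample limit.

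## I. INTRODUCTION

Prediction with a Markov random field involves two tasks: fitting the model, and computing its marginals given a noisy observation. Both are intractable in general. For coupled mixture of Gaussian (MoG) models, Wainwright [1], [2] proposed using one convex surrogate for both tasks. The resulting parameter estimate is inconsistent, but its error can offset the error of approximate inference. He proved that the tree-reweighted (TRW) version is Lipschitz stable, and bounded its loss relative to the Bayes predictor. That bound vanishes at the two extremes of the SNR. Training for an approximate inference method has since been developed extensively [3].

Two questions underlie this approach. Can a tractable wrong model attain the Bayes risk at a fixed SNR when the right model is intractable? And is fitting a wrong model ever necessary, or could a better algorithm always do as well from the true parameters?

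We answer both for binary labels. Theorem 1 bounds the excess risk of a convex procedure by the mean squared distance of the eigenvalues of $J$ from an interval of length below one, plus a sampling term. It requires no condition on the signs of the couplings. Theorems 2 and 3 show, under Gap-ETH and at low SNR, that a learned wrong model can outperform every efficient use of the true one. This begins exactly when the spectrum may have width above one.

Sampling is efficient when the whole spectrum lies in an interval of length below one [4], [5], [6], and hard beyond that length [7], [8]. With $k$ outlying eigenvalues, the samplers of [9], [10] have guarantees exponential in $k$, even with training data. They achieve accuracy in total variation. By asking only for accuracy per node, on observations drawn from the model, we can allow $k=o(N)$. On graphs of degree $\Delta$ and large girth, we reach couplings up to $1/(4\sqrt{\Delta-1})$. By comparison, worst-case correlation decay ends near $1/\Delta$, where approximate counting on graphs of degree $\Delta$ becomes hard [11].

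Several ingredients come from earlier work. Lemma 1 is known [4], [5], [6]. Its link with Besag's pseudolikelihood [12] appears in [13]. Unbiased inversion of the channel is used in universal denoising [14], and Frobenius-norm conditions occur in mean-field theory [15]. Our reductions use Curie–Weiss gadgets as in [8], isolation by random weights [16], and the guessing of weak advice in exponential time [17]. That learning can bypass hard reasoning is a theme of Khardon and Roth [18].

## II. BACKGROUND

**Model:** The labels $X\in\{-1,+1\}^N$ have distribution

$$p(x)\propto\exp\{\tfrac12x^TJx+h^Tx\},\tag{1}$$

where $J$ is symmetric with zero diagonal. The *width* of $J$ is $\lambda_{\max}(J)-\lambda_{\min}(J)$. Given $X$, the variables $Z_s\sim\mathcal N(\nu_{X_s},\sigma_{X_s}^2)$ are independent. The two components are distinct and known. We observe

$$Y=\alpha Z+\sqrt{1-\alpha^2}\,W,\qquad W\sim\mathcal N(0,I),\quad 0<\alpha<1.$$

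Let $f_\pm$ be the density of $Y_s$ given $X_s=\pm1$, and put $\gamma_s(y)=\frac12\log(f_+(y_s)/f_-(y_s))$. The posterior of $X$ has the form (1), with $h+\gamma(y)$ in place of $h$.

**Parameter estimation:** The learner receives $n$ independent samples $x^1,\dots,x^n$ from $p$. It need not know the graph.

**Prediction:** Let $\mu(Y)=\mathbb E[X\mid Y]$. The excess mean-squared error (MSE) per node of a label predictor $\tau$ is

$$\mathcal E(\tau)=\frac1N\mathbb E\|\tau(Y)-\mu(Y)\|^2.$$

The expectation includes any training data or randomization.

Write $\mathbb E[Z_s\mid X_s,Y_s]=b_0(Y_s)+b_1(Y_s)X_s$, where $b_0,b_1$ are affine. The signal predictor $\widehat z_s=b_0(Y_s)+b_1(Y_s)\tau_s$ has excess MSE

$$\mathcal I=\frac1N\sum_s\mathbb E\big[b_1(Y_s)^2(\tau_s-\mu_s)^2\big].$$

For $\tau\in[-1,1]^N$, Cauchy–Schwarz gives $\mathcal I=O(\sqrt{\mathcal E})$, with a constant depending only on $\alpha$ and the components. If $\sigma_+=\sigma_-$, then $b_1$ is a nonzero constant, every predictor of $Z$ has this form, and $\mathcal I=b_1^2\mathcal E$. We therefore state results for $\mathcal E$. Upper bounds always transfer to $Z$, and lower bounds transfer when the variances are equal.

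## III. PROPOSED APPROACH

**An unbiased label statistic:** Define

$$\kappa=\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\in(0,1],\qquad T_s(y)=\frac{\tanh\gamma_s(y)}{\kappa}.$$

Since $\tanh\gamma=(f_+-f_-)/(f_++f_-)$, the two conditional means of $T_s$ have sum $0$ and difference $2$. Its two conditional second moments sum to $2/\kappa$. Thus $\mathbb E[T\mid X]=X$, and conditional independence gives, for every matrix $A$,

$$\mathbb E\|A(T-X)\|^2\le\frac2\kappa\|A\|_F^2.\tag{2}$$

Even at low SNR, then, the observation reveals the field generated by any part of $J$ with small Frobenius norm. We remove that part from the couplings and let the observation supply its field.

**The surrogate family:** Fix $\delta\in(0,1)$ and $B>0$. Let $\mathcal W$ be the convex set of triples $w=(K,L,a)$ with

$$0\preceq K\preceq(1-\delta)I,\qquad\|L\|_{\rm op}\le B+1,\qquad\|a\|\le B\sqrt N.$$

Each triple defines a conditional model

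$$q_w(x\mid y)\propto\exp\{\tfrac12x^TKx+\langle a+LT(y)+\gamma(y),x\rangle\},\tag{3}$$

whose mean we denote by $\tau_w(y)$. Let $K^\circ$ be $K$ with its diagonal set to zero. The local fields in (3) and in the true posterior are, respectively,

$$g^w=K^\circ x+a+LT(y)+\gamma(y),\qquad g^*=Jx+h+\gamma(y).$$

**Parameter estimation:** We minimize the negative conditional log pseudolikelihood

$$\ell(w;x,y)=\sum_s\log\big(1+e^{-2x_sg_s^w}\big),$$

which is convex in $w$. Figure 1 gives the procedure. Projection onto $\mathcal W$ amounts to clipping the eigenvalues of $K$, the singular values of $L$ and the length of $a$. The constraint on $K$ makes the fitted couplings inconsistent in general.

> **Joint estimation and prediction**
>
> 1. For each training sample $x^i$, simulate an observation $y^i$.
> 2. Starting from $w^0=0$, set $w^i=\mathrm{Proj}_{\mathcal W}\big(w^{i-1}-t\nabla\ell(w^{i-1};x^i,y^i)\big)$, with $t=\kappa(B+1)/\sqrt{6Nn}$. Let $\widehat w$ be the average of $w^0,\dots,w^{n-1}$.
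> 3. Given a new observation $y$, compute $\tau=\tau_{\widehat w}(y)$ by Gibbs sampling in (3).
> 4. Output $\widehat z_s=b_0(y_s)+b_1(y_s)\tau_s$.

Fig. 1. The proposed procedure.

## IV. THEORETICAL GUARANTEES

**Stability and computation:** Prediction in the surrogate is stable and fast for every observation.

**Proposition 1.** *For every $w\in\mathcal W$, the map $\gamma\mapsto\tau_w$ is Lipschitz with constant $\delta^{-1}(1+(B+1)/\kappa)$. For $\epsilon\in(0,1)$, Gibbs sampling computes $\tau_w(y)$ with mean squared error at most $2\epsilon N$ in $O\big(N^2(\delta\epsilon)^{-1}\log(4/(\delta\epsilon))\big)$ arithmetic operations.*

**Bounds on performance:** Define the spectral overflow

$$r_\delta(J)=\min_{u\in\mathbb R}\frac1N\sum_{i=1}^N\operatorname{dist}\big(\lambda_i(J),[u,u+1-\delta]\big)^2.$$

**Theorem 1.** *Consider any model (1) and any $\alpha,\delta\in(0,1)$.*

*(a) From $(J,h)$ one can compute in polynomial time a model (3), with $0\preceq K\preceq(1-\delta)I$, such that*

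$$\mathcal E(\tau_w)\le\frac{2r_\delta(J)}{\kappa\delta^2},\qquad\frac1N\mathbb E\,D\big(p(\cdot\mid Y)\,\|\,q_w(\cdot\mid Y)\big)\le\frac{r_\delta(J)}{\kappa\delta},$$

*where $D$ is the Kullback–Leibler divergence.*

*(b) If $\|J\|_{\rm op}\le B$ and $\|h\|\le B\sqrt N$, the procedure of Figure 1 satisfies*

$$\mathcal E(\tau_{\widehat w})\le\frac{2}{\kappa\delta^2}\left[r_\delta(J)+5(B+1)\sqrt{\frac Nn}\right].$$

**Corollary 1.** *Theorem 1 applies with the following bounds.*

*(a) If $\|J\|_{\rm op}\le B$ and all but $k<N$ eigenvalues lie in an interval of length $1-\delta$, then $r_\delta(J)\le4B^2k/N$.*

*(b) Suppose that the graph has maximum degree $\Delta\ge2$ and girth greater than $2l$, for an integer $l\ge1$. If $4\sqrt{\Delta-1}\max_{s,t}|J_{st}|\le1-2\delta$, then $r_\delta(J)\le(1-\delta)^{2l}/4$.*

The class in (a) is intractable in the usual sense. For a graph $H$ of bounded degree on $k$ vertices, let

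$$Q(z)=-\sum_{ij\in H}z_iz_j,\qquad Q^*=\max_{z\in\{\pm1\}^k}Q(z).$$

Replace each vertex by $k$ spins, and couple spins belonging to adjacent vertices with strength $-\Gamma/k$. Then $N=k^2$, and $J$ has bounded norm and rank at most $\sqrt N$. By multilinearity of $Q$, the cumulant generating function lies between $\Gamma kQ^*$ and $\Gamma kQ^*+N\log2$. For a large constant $\Gamma$, approximating it within $N$ is therefore NP-hard, because bounded-degree maximum cut is APX-hard. Yet Theorem 1(a) gives excess risk $O(N^{-1/2})$.

**Comparison with the true parameters:** A *true-parameter algorithm* is any randomized algorithm that receives $(J,h,Y)$, knows the observation model, and predicts $X$. It is an idealized version of consistent estimation followed by arbitrary inference. Fixed constants are taken to be rational, and observations are read to polynomial precision.

Randomized Gap-ETH [19] asserts that, for some constant gap, distinguishing satisfiable sparse 3-CNF formulas from those in which every assignment violates a constant fraction of the clauses requires exponential time. Through the linear-size reductions of [20], it implies the following statement, which is all we use.

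**(H)** There are constants $d$, $c_1>0$ and $\zeta\in(0,1]$ for which no randomized algorithm running in time $O(e^{c_1k})$ solves the following problem with probability $2/3$. Given a graph $H$ on $k$ vertices with degrees at most $d$, find $z\in\{\pm1\}^k$ with $Q(z)\ge Q^*-\zeta k$.

**Theorem 2.** *Assume (H). For every $\eta\in(0,1]$ there is $c>0$ with the following property. For every $\epsilon>0$ there are $\alpha_0>0$ and an infinite family of models, with $h=0$, bounded degree and width at most $1+\eta$, such that:*

*(a) For every $\alpha\in(0,1)$, the procedure of Figure 1, with $\delta=1/2$, $B=2$ and $n=O_{\alpha,\epsilon}(N)$ samples, has $\mathcal E\le\epsilon$ on all sufficiently large members.*

*(b) For every $\alpha\in(0,\alpha_0]$, every true-parameter algorithm running in time $e^{o(N)}$ has $\mathcal E>c$ on infinitely many members.*

The constant $c$ does not depend on $\epsilon$. At any fixed width below one, Theorem 1(a) shows that the true parameters suffice at every SNR, even with $o(N)$ bounded outliers. Under (H), the threshold is therefore exactly one.

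At strong coupling, the separation also holds for the method of [1]. As in the analysis there, we take the large-sample limit, in which that method uses the exact node and edge marginals of $p$.

**Theorem 3.** *Assume (H) and $\sigma_+=\sigma_-$. There are constants $c,\alpha_0>0$ and $\Delta$ with the following property. For all $\alpha\in(0,\alpha_0]$ and $\epsilon>0$, there is an infinite family of models, with $h=0$, degrees at most $\Delta$ and bounded couplings, such that:*

*(a) Joint TRW estimation and prediction, with any valid weights $\rho_{st}\ge1/(2\Delta)$, has $\mathbb E\|\tau-X\|^2\le\epsilon N$ on all sufficiently large members.*

*(b) Every true-parameter algorithm running in time $e^{o(N)}$ has $\mathcal E>c$ on infinitely many members.*

Valid weights are the edge probabilities of a random spanning tree. Weights as in (a) exist on every connected graph of degree at most $\Delta$: split its edges into at most $2\Delta$ matchings, extend each to a spanning tree, and choose one uniformly.

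## V. PROOFS

**Inequalities for the surrogate:** For distributions $P,q$ on $\{\pm1\}^N$, put

$$\mathcal D(P\|q)=\sum_s\mathbb E_P\,D\big(P(X_s\mid X_{-s})\,\|\,q(X_s\mid X_{-s})\big).$$

We include a proof of the following known lemma, using the decomposition of [4].

**Lemma 1.** *Let $q(x)\propto\exp\{\frac12x^TKx+\theta^Tx\}$, with $0\preceq K\preceq(1-\delta)I$ and $0<\delta\le1$. Then $\operatorname{Cov}_q(X)\preceq I/\delta$. Moreover, for every $P$,*

$$\|\mathbb E_PX-\mathbb E_qX\|^2\le\frac2\delta D(P\|q),\qquad D(P\|q)\le\frac1\delta\mathcal D(P\|q).\tag{4}$$

*Proof.* Under both distributions, adjoin $\Phi=K^{1/2}X+G$, where $G$ is an independent standard Gaussian vector. Under $q$, the spins given $\Phi$ are independent, with means $\tanh(\theta+K^{1/2}\Phi)$. The density of $\Phi$ is proportional to $e^{-V}$, where

$$V(\phi)=\tfrac12\|\phi\|^2-\sum_s\log\cosh(\theta+K^{1/2}\phi)_s,\qquad\nabla^2V\succeq\delta I.$$

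By the Bakry–Émery criterion [21], this law satisfies $\operatorname{Var}\psi\le\delta^{-1}\mathbb E\|\nabla\psi\|^2$, and divergence from it is at most $1/(2\delta)$ times the relative Fisher information.

Conditioning on $\Phi$ gives

$$\operatorname{Var}_q\langle v,X\rangle\le\|v\|^2+\frac{1-\delta}{\delta}\|v\|^2=\frac{\|v\|^2}{\delta}.$$

This holds for every $\theta$, so $\log\mathbb E_qe^{\langle v,X-\mathbb E_qX\rangle}\le\|v\|^2/(2\delta)$. The variational formula for $D$ now gives the first inequality in (4).

Let $\Xi=\mathbb E_PD(P(X\mid\Phi)\|q(X\mid\Phi))$. The chain rule gives $D(P\|q)=D(P_\Phi\|q_\Phi)+\Xi$. Also,

$$\nabla\log\frac{P_\Phi}{q_\Phi}=K^{1/2}\big(\mathbb E_P[X\mid\Phi]-\mathbb E_q[X\mid\Phi]\big).$$

Apply the first inequality in (4), with $\delta=1$, to the product law $q(X\mid\Phi)$. It bounds the relative Fisher information by $2(1-\delta)\Xi$. Hence $D(P\|q)\le\Xi/\delta$.

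Finally, tensorization of entropy for product laws gives

$$\Xi\le\sum_s\mathbb E_PD\big(P(X_s\mid X_{-s},\Phi)\,\|\,q(X_s\mid X_{-s},\Phi)\big).$$

By the chain rule for $(X_s,\Phi)$ given $X_{-s}$, each summand is at most the corresponding term of $\mathcal D(P\|q)$. ∎

**Proof of Proposition 1:** The Jacobian of the mean with respect to the field is the covariance, which has norm at most $1/\delta$. The field $\theta=a+L\tanh(\gamma)/\kappa+\gamma$ is $(1+(B+1)/\kappa)$-Lipschitz in $\gamma$. This proves the first claim.

Resampling node $s$ reduces $D(P\|q)$ by the $s$th term of $\mathcal D(P\|q)$. By convexity and (4), resampling a random node multiplies the divergence by at most $1-\delta/N$. Start at $\operatorname{sign}(\theta)$, which has $q$-probability at least $2^{-N}e^{-N/2}$. After $\lceil N\delta^{-1}\log(4/(\delta\epsilon))\rceil$ steps the divergence is at most $\delta\epsilon N/2$, so the squared bias is at most $\epsilon N$. Averaging $\lceil1/\epsilon\rceil$ independent runs makes the total variance at most $\epsilon N$. Each step costs $O(N)$. ∎

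**Proof of Theorem 1:** Define

$$\mathcal G(w)=\mathbb E\,\mathcal D\big(p(\cdot\mid Y)\|q_w(\cdot\mid Y)\big).$$

This differs from $\mathbb E\ell(w;X,Y)$ by a constant independent of $w$. Since $(\log\cosh)''\le1$, the divergence between two spins with fields $g,g'$ is at most $(g-g')^2/2$. Together with Lemma 1, this gives

$$N\mathcal E(\tau_w)\le\frac2{\delta^2}\mathcal G(w),\qquad\mathcal G(w)\le\frac12\mathbb E\|g^w-g^*\|^2.\tag{5}$$

(a) Let $u$ attain the minimum defining $r_\delta(J)$. Obtain $K$ by clipping the eigenvalues of $J-uI$ to $[0,1-\delta]$, and set $L=J-K^\circ$ and $a=h$. Then $g^*-g^w=L(X-T)$. The matrix $L$ is the off-diagonal part of $J-uI-K$, so $\|L\|_F^2\le Nr_\delta(J)$. By (2) and (5), $\mathcal G(w)\le Nr_\delta(J)/\kappa$. Both claims now follow from (4).

(b) The triple just constructed belongs to $\mathcal W$, because $\|K^\circ\|_{\rm op}\le1$. Use the Frobenius norm on matrices. Every point of $\mathcal W$ has norm at most $R=(B+1)\sqrt{2N}$. Since $|\partial\ell/\partial g_s|\le2$ and $|T_s|\le1/\kappa$, we have

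$$\|\nabla\ell\|^2\le4N(N+N/\kappa^2+1)\le C^2,\qquad C=\sqrt{12}\,N/\kappa.$$

For a convex loss, averaged projected stochastic gradient descent with step $R/(C\sqrt n)$ has expected suboptimality at most $RC/\sqrt n$ [22]. Therefore (5) yields

$$\mathcal E(\tau_{\widehat w})\le\frac1{\delta^2}\left[\min_{w\in\mathcal W}\frac{\mathbb E\|g^w-g^*\|^2}{N}+\frac{10(B+1)}{\kappa}\sqrt{\frac Nn}\right].\tag{6}$$

Substituting the triple from (a) finishes the proof. ∎

**Proof of Corollary 1:** In (a), the interval contains an eigenvalue, so each outlier is within $2B$ of it.

In (b), a closed walk of length $2l$ traverses no cycle. The number of such walks from a node is at most their number in the $\Delta$-regular tree, which is at most $(2\sqrt{\Delta-1})^{2l}$. Thus $\operatorname{tr}J^{2l}\le N(\frac12-\delta)^{2l}$. With $b=(1-\delta)/2$, we have $\operatorname{dist}(\lambda,[-b,b])^2\le b^2(\lambda/b)^{2l}$. Sum over the eigenvalues and use $(1-2\delta)/(1-\delta)\le1-\delta$. ∎

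**Proof of Theorem 2:** We construct a model whose samples all lie near one almost optimal cut, up to sign. Training data reveal this cut. A weak observation carries so little information about it that it can be simulated by guessing.

*Step 1: Construction.* Let $H$ be an instance of (H). Let $F$ be an explicit expander on the same $k$ vertices, in which every set $A$ of at most $k/2$ vertices has at least $|A|$ boundary edges [23]. Increasing $d$, we may assume that both graphs have degrees at most $d$.

Fix a rational $\beta\in(1,1+\eta/2]$, and let $m>0$ solve $m=\tanh(\beta m)$. Set $c=\zeta m^2/(32d)$. Choose integers $\Lambda$ and then $\Gamma$ such that

$$\lambda:=\frac{32d}{\Lambda m^4}\le\min\Big\{\frac c4,\frac\epsilon{64}\Big\},\qquad\Gamma\ge\frac{8(d\Lambda+1)}{m^2\zeta}.$$

Last, choose a large odd integer $M$. In this proof, $o(1)$ tends to zero as $M\to\infty$, uniformly in $k$, the graphs and the weights below.

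Replace vertex $i$ by a block of $M$ spins with average $U_i$, so that $N=kM$. For weights $\xi_{ij}\in\{0,\dots,\Lambda-1\}$, define

$$p(x)\propto\exp\Big\{\frac{\beta M}2\sum_iU_i^2+\Gamma Q(U)+\sum_{ij\in F}\xi_{ij}U_iU_j\Big\}.\tag{7}$$

This model has zero field and degrees at most $(2d+1)M$. On vectors with zero block sums, $J$ acts as $-\beta/M$. On block-constant vectors, its eigenvalues are within $2d\Gamma/M$ of $\beta-\beta/M$. For large $M$, its width is therefore at most $1+\eta$ and its norm is at most $2$.

Let $\pi_M$ be the law of the average in one isolated block. This is the Curie–Weiss magnetization law. It is symmetric and converges to the uniform law on $\{\pm m\}$. Given the other blocks, $U_i$ has density at most $e^{4d\Gamma}$ relative to $\pi_M$. Writing $S_i=\operatorname{sign}U_i$, we obtain

$$\mathbb E(U_i-mS_i)^2=o(1).\tag{8}$$

*Step 2: The signs form a good cut.* Let $\mathcal H(U)$ be the sum of the last two terms in the exponent of (7). The Gibbs variational principle gives, for every law $P'$,

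$$\mathbb E_p\mathcal H\ge\log\mathbb E_{\pi_M^{\otimes k}}e^{\mathcal H}\ge\mathbb E_{P'}\mathcal H-D(P'\|\pi_M^{\otimes k}).$$

Take $P'$ to be $\pi_M^{\otimes k}$ conditioned on its signs being a fixed optimal cut. The divergence is $k\log2$, and $\mathbb E_{P'}Q(U)=m^2Q^*+o(1)k$. The $\xi$-term is at most $d\Lambda k/2$ in absolute value. Using (8), for large $M$ we get

$$\mathbb E[Q^*-Q(S)]\le\Big(\frac{d\Lambda+1}{m^2\Gamma}+o(1)\Big)k\le\frac{\zeta k}4.\tag{9}$$

*Step 3: Random weights isolate one cut.* Treat one weight $\xi_{ij}=t$ as a real variable. The derivative of $\mathbb E_t[U_iU_j]$ is $\operatorname{Var}_t(U_iU_j)$, so this variance has integral at most $2$. Changing $t$ by at most one multiplies each probability, and hence the variance, by at least $e^{-2}$. Consequently,

$$\sum_{t=0}^{\Lambda-1}\operatorname{Var}_t(U_iU_j)\le2e^2<15.$$

By Markov's inequality, at least half of all weight vectors satisfy

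$$\sum_{ij\in F}\operatorname{Var}(U_iU_j)\le15dk/\Lambda.\tag{10}$$

Our family consists of the models (7) that satisfy (10).

Let $S'$ be an independent copy of $S$, and let $A=\{i:S_i\ne S_i'\}$. An edge $ij$ lies in the boundary of $A$ with probability $\frac12\operatorname{Var}(S_iS_j)$. Expansion, (8) and (10) give

$$\mathbb E\min_\pm\|S\pm S'\|^2\le2\sum_{ij\in F}\operatorname{Var}(S_iS_j)\le\Big(\frac{30d}{\Lambda m^4}+o(1)\Big)k.$$

Fix a value $S^\circ$ of $S'$ that does at least as well as the average. For large $M$, using (8) again,

$$\mathbb E\min_\pm\|S\pm S^\circ\|^2\le\lambda k,\qquad\mathbb E\operatorname{dist}(U,\mathbb RS^\circ)^2\le\lambda k.\tag{11}$$

Let $\bar X\in\mathbb R^N$ equal $U_i$ on block $i$. Let $\Pi$ be the orthogonal projection onto the line spanned by the vector equal to $S_i^\circ$ on block $i$. The decomposition $\bar X-\Pi T=(I-\Pi)\bar X+\Pi(X-T)$ is orthogonal. Hence (2) and (11) give

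$$\mathbb E\|\bar X-\Pi T\|^2\le\lambda N+2/\kappa.\tag{12}$$

*Step 4: Learning succeeds.* Use the comparator $w=(0,J\Pi,0)\in\mathcal W$ in (6). Its field error is

$$g^*-g^w=J(X-\bar X)+J(\bar X-\Pi T).$$

The two terms are orthogonal, and the first has squared norm at most $4N/M^2$. Thus

$$\mathcal E(\tau_{\widehat w})\le16\Big(\frac1{M^2}+\lambda+\frac2{\kappa N}\Big)+\frac{120}\kappa\sqrt{\frac Nn}.$$

This is at most $\epsilon$ once $M$, $N$ and $n/N$ are large enough, with $M$ independent of $\alpha$. This proves (a).

*Step 5: A good predictor finds a good cut.* Suppose that a true-parameter algorithm has $\mathcal E\le c$ on all large members. Let $\widehat U$ consist of the block averages of its output, and put $\widehat S=\operatorname{sign}\widehat U$.

Block averaging gives $\mathbb E\|\widehat U-\mathbb E[U\mid Y]\|^2\le ck$. By (12) and optimality of the conditional mean,

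$$\mathbb E\|U-\mathbb E[U\mid Y]\|^2\le\big(\lambda+2/(\kappa N)\big)k.$$

With (8), the triangle inequality in $L^2$ now gives $\mathbb E\|\widehat U-mS\|^2\le4ck$ for large $M$ and $N$. The expected number of disagreements between $\widehat S$ and $S$ is therefore at most $4ck/m^2$. Each changes $Q$ by at most $2d$. By (9),

$$\mathbb E[Q^*-Q(\widehat S)]\le\zeta k/4+8dck/m^2=\zeta k/2.$$

So $\widehat S$ solves the problem in (H) with probability at least $1/2$.

*Step 6: Guessing the observation.* Fix $M$. As $\alpha\to0$, we have $D(f_+\|f_-)\to0$. Choose $\alpha_0$ so that $MD(f_+\|f_-)\le c_1/4$ for all $\alpha\le\alpha_0$. By convexity,

$$D(P_Y\|f_-^{\otimes N})\le ND(f_+\|f_-)\le c_1k/4.$$

For any laws $P,P'$ and event $A$, data processing gives $D(P\|P')\ge P(A)\log(1/P'(A))-\log2$. Apply this with the algorithm's random bits included. If we supply an observation drawn from $f_-^{\otimes N}$, the algorithm still finds a good cut with probability at least $e^{-c_1k/2}/4$.

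Given $H$, draw uniform weights $\xi$ and such an observation, and run the algorithm under its time bound. Repeat $O(e^{c_1k/2})$ times and keep the best cut. Since (10) holds with probability at least $1/2$ in each trial, this succeeds with probability at least $2/3$. The total time is $e^{c_1k/2+o(k)}$, contradicting (H). ∎

**Proof of Theorem 3:** Use (7) on the graph $H\cup F$, with $M=1$, $m=1$ and $\Delta=2d$. Then $U=S=X$, and Steps 2, 3, 5 and 6 hold with no $o(1)$ terms. They prove (b), with $c$ and $\alpha_0$ independent of $\Lambda$ and $\Gamma$.

For (a), we take $\lambda$ small. Implicit constants below depend only on $d$, $\alpha$ and the components. Equal variances give $\gamma(Y)=\chi X+\sqrt\chi\,G$, where $\chi>0$ and $G$ is standard Gaussian.

With the matched parameters of [1], TRW prediction maximizes

$$\langle\gamma,\tau\rangle-D_\rho(\tau),\qquad D_\rho(\tau)=\sum_{\mathsf T}\rho(\mathsf T)\,D(\tau^{\mathsf T}\|p^{\mathsf T}),$$over locally consistent pseudomarginals. Here $\rho$ is the distribution over spanning trees. The laws $\tau^{\mathsf T}$ and $p^{\mathsf T}$ are Markov on $\mathsf T$, with the edge marginals of $\tau$ and $p$. In inner products, $\tau$ denotes the vector of node means.

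Let $p_{st}$ and $e_{st}$ be the probabilities that $x_sx_t\ne S_s^\circ S_t^\circ$ under $p$ and under the maximizer $\tau$, respectively. By (11), $\sum p_{st}\le d\lambda N/2$. Since $h=0$, under $p^{\mathsf T}$ the root and the edge products are independent, and the root is uniform. The entropy of a Bernoulli variable with mean $u$ is at most $2\sqrt u$. The point mass $\delta_X$ therefore satisfies

$$\mathbb ED_\rho(\delta_X)\le\log2+2\sum_{st}\sqrt{p_{st}}=O(1+\sqrt\lambda N).$$

Comparing the maximizer with $\delta_X$ gives

$$D_\rho(\tau)+\chi\langle X,X-\tau\rangle\le\sqrt\chi\,\langle G,\tau-X\rangle+D_\rho(\delta_X).\tag{13}$$

Both terms on the left are nonnegative, so $\mathbb ED_\rho(\tau)=O(N)$.

For $b>0$, independence of the edge products and the variational formula give

$$D_\rho(\tau)\ge\sum_{st}\rho_{st}\big(b\,e_{st}-e^bp_{st}\big).$$

Take $b=\frac12\log(1/\lambda)$. Since $\rho_{st}\ge1/(2\Delta)$, we obtain $\mathbb E\sum e_{st}=O(N/b)$.

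Local consistency implies $|S_s^\circ\tau_s-S_t^\circ\tau_t|\le2e_{st}$. Let $u$ be a median of the numbers $S_s^\circ\tau_s$. Applying the expansion of $F$ to their level sets gives $\sum_s|S_s^\circ\tau_s-u|\le2\sum e_{st}$. Together with (11), this shows that

$$\mathbb E\|(I-\Pi)(\tau-X)\|^2=O(N/b).$$

Because $\Pi$ has rank one, Cauchy–Schwarz gives

$$\mathbb E\langle G,\tau-X\rangle\le2\sqrt N+O(N/\sqrt b).$$

Finally, $\|\tau-X\|^2\le2\langle X,X-\tau\rangle$. Hence (13) yields

$$\frac1N\mathbb E\|\tau-X\|^2=O(b^{-1/2}+N^{-1/2}).$$

This is at most $\epsilon$ for large $\Lambda$ and $N$. ∎

## VI. CONCLUSION

For binary labels with parameters bounded in norm, a stable wrong model attains the Bayes risk per node whenever all but $o(N)$ eigenvalues fit in an interval of fixed length below one. Under Gap-ETH, any larger width admits models on which, at low SNR, learning a wrong model is strictly more useful than knowing the right one.

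Three limitations remain. We do not treat width exactly one. Our lower bounds hold at a small constant SNR, so we do not determine the critical width at a prescribed SNR. And above the threshold, we show that data help on some models, not that they suffice on all.
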